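\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{A Short Proof that Least Squares is Suboptimal\\ for Estimating Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kur, Rakhlin and Guntuboyina gave a criterion for the suboptimality of least squares over a convex class. They deduced that, for $d\ge 6$, the least squares fit of a convex body to $n$ noisy values of its support function can have squared error $n^{-2/(d-1)}$ up to logarithms. We give short proofs of both results. For convex bodies, we test the optimality condition against one explicit set and use no entropy estimate other than Bronshtein's global upper bound. The argument also removes the logarithmic loss.
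\end{abstract}

\paragraph{Keywords} Least squares, support function, shape constraints, non-Donsker classes, lower bounds

\section{Introduction and main results}

Suppose that we observe
\[
Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the $\xi_i$ are i.i.d.\ $N(0,1)$ and independent of the design, and $f^*$ lies in a known convex class $\F$. A least squares estimator (LSE) is any minimizer $\hat f_n$ of $\sum_i(Y_i-f(X_i))^2$ over $\F$. For a fixed design, its error is measured in the $L^2$ norm $\|\cdot\|_{\PP_n}$ of the empirical measure. For an i.i.d.\ design with law $\PP$, it is measured in the $L^2(\PP)$ norm $\|\cdot\|_{\PP}$.

When the $\eps$-entropy of $\F$ has order $\eps^{-p}$ with $p>2$, the classical upper bound on the squared error of the LSE is $n^{-1/p}$ \cite{BM}. This exceeds the minimax rate $n^{-2/(p+2)}$. Kur, Rakhlin and Guntuboyina gave conditions under which the upper bound is attained up to logarithms \cite[Theorem 1]{KRG}. They used them to prove that least squares is suboptimal for estimating convex bodies \cite[Corollary 2]{KRG}. We reprove these results as Theorems~\ref{thm:general} and~\ref{thm:support}; the main simplification is in the second. Our two proofs are independent, so the abstract random-design corollary that links them in \cite{KRG} is neither used nor reproved.

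Write $\ip{\cdot}{\cdot}_n$ for the empirical inner product and $\cN(\eps,\cG)$ for the covering number of a class $\cG$ in $\|\cdot\|_{\PP_n}$. Put
\[
\W(\cG)=\E_\xi\sup_{g\in\cG}\ip{\xi}{g}_n,\qquad
\F(f,t)=\{g\in\F:\|g-f\|_{\PP_n}\le t\}.
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $n$.

\paragraph{Assumptions: Fixed design}
Fix $p>2$ and $\beta,\gamma\ge0$. Let $s=\frac\gamma2(\frac p2-1)$ and
\[
a_n=n^{-\frac1p}(\log n)^{-2s},\qquad w_n=n^{-\frac1{2p}}(\log n)^{\frac\beta p+s},\qquad t_n=a_n/w_n .
\]
Assume that there are $f_0,f_{(n)}\in\F$ and $\eps_n\asymp n^{-1/p}(\log n)^\gamma$ with
\begin{equation}\label{eq:rich}
\log\cN(\eps_n,\F(f_0,2\eps_n))\gtrsim\eps_n^{-p},\qquad \|f_{(n)}-f_0\|_{\PP_n}\lesssim\sqrt{a_n}.
\end{equation}
Assume also that, for a constant $c_*\in(0,1]$, either
\begin{equation}\label{eq:entropy}
\log\cN(\eps,\F(f_{(n)},t))\lesssim\sqrt n\,(\log n)^{ps}\Big(\log\frac1\eps\Big)^{\beta}\Big(\frac t\eps\Big)^p
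\quad\text{for } t=c_*t_n,\ \ w_nt\le\eps\le t,
\end{equation}
or
\begin{equation}\label{eq:width}
\W(\F(f_{(n)},t))\lesssim w_nt\quad\text{for some }0<t\le c_*t_n .
\end{equation}

\begin{theorem}\label{thm:general}
Let $c_*$ be small enough in terms of $p$ and the implied constants, and let $f^*=f_{(n)}$. Then $\|\hat f_n-f^*\|_{\PP_n}>c_*t_n$ with probability tending to one. In particular, for large $n$,
\[
\sup_{f^*\in\F}\E\|\hat f_n-f^*\|_{\PP_n}^2\gtrsim n^{-\frac1p}(\log n)^{-\frac{2\beta}p-6s}.
\]
\end{theorem}

These are the exponents used and obtained in the proof in \cite{KRG}. In the statement printed there, the multiples of $s$ in the ranges of $\eps$ and $t$, and in the conclusion, are halved. This makes no difference when $\gamma=0$. When $\gamma>0$ it must be a misprint, since Appendix~\ref{app} gives a counterexample to the printed version. The same example shows that $c_*$ has to be small.

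\subsection{The ideas behind the proofs}

Let $g\in\F$, possibly depending on the data. The sum of squared residuals cannot decrease along the segment from $\hat f_n$ to $g$. With $u=\hat f_n-f^*$ and $\phi=g-f^*$, differentiation gives $\ip{\xi-u}{\phi-u}_n\le0$, that is,
\begin{equation}\label{eq:proj}
\ip{\xi}{\phi}_n\le\ip{\xi}{u}_n+\ip{u}{\phi}_n-\|u\|_{\PP_n}^2 .
\end{equation}
It therefore suffices to find a small $\phi$ that correlates well with the noise, and to show that a much smaller $u$ cannot do so.

For convex bodies, the truth is a polytope close to the unit ball. The competitor $g$ comes from the convex hull of a slightly smaller ball and the design points with positive noise. On a cap where the true support function is linear, $u$ is itself a support function. Bronshtein's theorem then bounds its correlation with the noise by a multiple of the local mean of $|u|$ (Lemma~\ref{lem:cap}). This bound holds for arbitrary points and for caps of every size. The few design points near the kinks are thus handled by the same lemma, with the whole sphere as the cap.

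\subsection{Discussion: earlier proofs}

The choice of a polytope with about $\sqrt n$ vertices, and the use of convexity of the error on its linear pieces, come from \cite{KRG} and its companion \cite{KGGS}. The proof in \cite{KRG} is the only one we know for support functions. Besides the bounds of Bronshtein and Dudley, it uses:
\begin{itemize}\setlength{\itemsep}{0pt}
\item Chatterjee's variational description of the error \cite{Cha};
\item local bracketing bounds from \cite{KGGS}, moved to the sphere by a triangulation and radial charts;
\item a packing of convex bodies and Sudakov's inequality;
\item a uniform comparison of empirical and population norms \cite{RST};
\item a reduction to uniformly bounded bodies.
\end{itemize}
Our proof of the random-design bound needs none of these five steps.

Kur and Rakhlin \cite[Lemma 3.1]{KR} used \eqref{eq:proj} with a noise-dependent competitor, and Prasadan and Neykov \cite{PN} gave related criteria. Both arguments rely on Chatterjee's theorem. Our proof of Theorem~\ref{thm:general} is a pathwise form of the former that avoids it.

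The closest recent work is that of Wang \cite{Wang}, who removed the logarithm in the parallel problem of convex regression on a Euclidean domain. That proof also uses the projection inequality and convexity of the error on each cell. It treats classes with a prescribed bound on slopes or values, assumes a design density bounded on both sides, and passes from $\PP_n$ to $\PP$ by a separate estimate. Cheng and Zhang \cite[Section 4.1]{CZ} rescale small boxes and raise tangent planes at isolated observations with positive noise, a device akin to our competitor. We claim no priority for these ingredients. The economy here comes from Lemma~\ref{lem:cap}, which is uniform over all compact convex sets and whose bound is already an integral of the error.

\section{Application: Estimating a convex set from its support function}

Let $\cC$ be the family of nonempty compact convex subsets of $\R^d$, and let $\cC(1)$ consist of those contained in the unit ball $B_d$. The support function of $K\in\cC$ is $h_K(x)=\max_{y\in K}\ip yx$ for $x\in\R^d$. It is convex and positively homogeneous, and support functions form a convex class. Given $X_i\in\Sd$ and $Y_i=h_{K^*}(X_i)+\xi_i$, an LSE is any
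\[
\hat K_n\in\operatorname*{argmin}_{K\in\cC}\sum_{i=1}^n\big(Y_i-h_K(X_i)\big)^2 .
\]
For $d\ge6$ and fixed designs, Gardner, Kiderlen and Milanfar \cite{GKM} bounded the squared error by $O_P(n^{-2/(d-1)})$. Guntuboyina \cite{Gun} showed that the minimax rate is $n^{-4/(d+3)}$. For the uniform random design, and for densities bounded below, \cite[Corollary 2]{KRG} bounds the worst-case risk of the LSE from below by a multiple of $n^{-2/(d-1)}(\log n)^{-\gamma_d}$.

Let $\sigma$ be the uniform probability measure on $\Sd$, and put $\|f\|_1=\int|f|\,d\sigma$. We allow two designs:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(R)] the $X_i$ are i.i.d.\ with law $\PP$, which has a density $q$ with respect to $\sigma$;
\item[(F)] the $X_i$ are fixed, and $|X_i-X_j|\ge\kappa n^{-1/(d-1)}$ for $i\ne j$, where $\kappa\in(0,1]$ is a constant.
\end{itemize}

\begin{theorem}\label{thm:support}
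Let $d\ge6$ and assume (R) or (F). There are polytopes $P_n\subset B_d$ and a constant $c>0$, depending only on $d$ and on $q$ or $\kappa$, with the following property. If $K^*=P_n$, then with probability tending to one every LSE satisfies
\begin{equation}\label{eq:main}
\|h_{\hat K_n}-h_{K^*}\|_1\ge c\,n^{-1/(d-1)} .
\end{equation}
In particular, under (R) with $\inf q>0$,
\begin{equation}\label{eq:risk}
\sup_{K^*\in\cC(1)}\E\|h_{\hat K_n}-h_{K^*}\|_{\PP}^2\ge c(d,q)\,n^{-2/(d-1)} .
\end{equation}
\end{theorem}

No bound on the size of $\hat K_n$ is imposed. Section~\ref{sec:empirical} shows that \eqref{eq:main} also holds in the norm $\|\cdot\|_{\PP_n}$ for designs of type (F) that are $O(n^{-1/(d-1)})$-dense in the sphere, such as maximal separated sets.

\section{Proofs}

\paragraph{Notation and standard facts}
The constants $c,C>0$ do not depend on $n$ and may change between occurrences. ``With high probability'' means with probability tending to one. For a class $\cG$ that is bounded on the design, we use the following facts \cite[Chapters 2 and 5]{Wai}.

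\emph{Gaussian concentration.} If $\sum_ig(X_i)^2\le b^2$ for all $g\in\cG$, then $\sup_{g\in\cG}\sum_i\xi_ig(X_i)$ deviates from its mean by more than $bx$ in a given direction with probability at most $e^{-x^2/2}$.

\emph{The inequalities of Sudakov and Dudley.} For every $\eps>0$,
\[
c\,\eps\sqrt{\frac{\log\cN(\eps,\cG)}n}\le\W(\cG)\le C\Big(\eps+\int_\eps^\infty\sqrt{\frac{\log\cN(x,\cG)}n}\,dx\Big).
\]
In particular, for $p>2$,
\begin{equation}\label{eq:dudley}
\log\cN(x,\cG)\le n(\eps/x)^p\ \text{ for all }x\ge\eps\quad\Longrightarrow\quad\W(\cG)\le C(p)\,\eps .
\end{equation}

We also use \emph{Bronshtein's theorem} \cite{Bro}: for every $\eps>0$, the class $\{h_K:K\in\cC(1)\}$ can be covered by $\exp(C(d)\eps^{-(d-1)/2})$ balls of radius $\eps$ in the supremum norm on $B_d$.

\subsection{Proof of Theorem~\ref{thm:general}}

Put $t=c_*t_n$ and $S(r)=\sup_{g\in\F(f^*,r)}\ip{\xi}{g-f^*}_n$, so that $\E S(r)=\W(\F(f^*,r))$. The constants below do not depend on $c_*$.

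Both \eqref{eq:entropy} and \eqref{eq:width} give $\E S(t)\le Cw_nt=Cc_*a_n$. Under \eqref{eq:width}, this holds because $S(r)/r$ is nonincreasing, by convexity of $\F$. Under \eqref{eq:entropy}, the entropy is at most $Cn(w_nt/\eps)^p$ for $\eps\ge w_nt$ and large $n$, so \eqref{eq:dudley} applies.

By \eqref{eq:rich}, $\F(f_0,2\eps_n)\subset\F(f^*,\Delta)$ with $\Delta=C\sqrt{a_n}$. Sudakov's inequality gives
\[
\E S(\Delta)\ge c\,n^{-1/2}\eps_n^{1-p/2}\ge c_0a_n .
\]
Since $t_n\le\sqrt{a_n}$ and $\sqrt{a_n/n}=o(a_n)$, Gaussian concentration shows that with high probability
\[
S(\Delta)-S(t)-t\Delta\ge(c_0/2-Cc_*)\,a_n .
\]
This is positive for small $c_*$. On the other hand, if $\|u\|_{\PP_n}\le t$, then taking the supremum of \eqref{eq:proj} over $g\in\F(f^*,\Delta)$ gives $S(\Delta)\le S(t)+t\Delta$. Hence $\|u\|_{\PP_n}>t$ with high probability. \qed

\subsection{Proof of Theorem~\ref{thm:support}}

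From now on $k=d-1\ge5$, and constants may depend on $d$ and on $q$ or $\kappa$. Let $B(z,r)$ be the closed Euclidean ball in $\R^d$, and write
\[
[f]_{z,r}=\text{the Lebesgue mean of $|f|$ over }B(z,3r).
\]
If $Z\subset\Sd$ is $r$-separated and $r\le2$, then the balls $B(z,3r)$, $z\in Z$, have bounded overlap and lie in the shell $\big||x|-1\big|\le3r$. So, for positively homogeneous $f$,
\begin{equation}\label{eq:overlap}
\sum_{z\in Z}[f]_{z,r}\le Cr^{-k}\|f\|_1 .
\end{equation}
We need three lemmas, which are proved in the next subsection.

\begin{lemma}[The cap lemma]\label{lem:cap}
Let $z\in\Sd$ and $0<r\le2$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] For every $K\in\cC$, the restriction of $h_K$ to $B(z,r)$ is bounded in absolute value by $C[h_K]_{z,r}$ and is Lipschitz with constant $C[h_K]_{z,r}/r$.
\item[(ii)] Fix at most $N$ points $x_i\in\Sd\cap B(z,r)$. With probability at least $1-2\exp(-N^{1-4/k})$,
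\[
\Big|\sum_i\xi_ih_K(x_i)\Big|\le CN^{1-2/k}\,[h_K]_{z,r}\qquad\text{for all }K\in\cC .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[The polytope]\label{lem:poly}
Let $0<\ell\le1$, let $V$ be a maximal $\ell$-separated subset of $\Sd$, and let $P=\conv V$. Then $1-\ell^2/2\le h_P\le1$ on $\Sd$. For $0<r\le\ell$, the set
\[
E_r=\{x\in\Sd: h_P\text{ is not linear on }B(x,r)\}
\]
satisfies $\sigma(E_r)\le Cr/\ell$.
\end{lemma}

Put $\delta=n^{-1/k}$, and let $K^*=P=P_n$ be this polytope with $\ell=\sqrt\delta$. Let $\eta\in(0,1/5)$ be a constant, to be chosen last. Only constants written $C_\eta$ may depend on it. Put $\rho=\eta\ell$, and let $Z$ be a maximal $\rho$-separated subset of $\Sd$, so that $|Z|\le C\rho^{-k}\le C_\eta\sqrt n$.

We divide the observations into groups. Let $I_0$ consist of the indices with $X_i\in E_{4\rho}$ and, in case (R), also those with $q(X_i)>\eta^{-1/2}$. Put every other index $i$ in the group $I_z$ of the point $z\in Z$ nearest to $X_i$, breaking ties by a fixed rule. For $i\in I_z$ we have $|X_i-z|\le\rho$, so $h_P$ is linear on $B(z,3\rho)\subset B(X_i,4\rho)$. Finally, call $X_i$ \emph{isolated} if $|X_i-X_j|\ge\kappa\delta$ for all $j\ne i$.

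\begin{lemma}[Counting]\label{lem:count}
In case (R), let $\kappa=\kappa(d,q)\in(0,1]$ be small enough. In both cases, with high probability at least $n/2$ design points are isolated, and
\[
|I_0|\le\theta n,\qquad\max_{z\in Z}|I_z|\le C_\eta\sqrt n .
\]
Here $\theta=\theta(\eta)>0$ does not depend on $n$ and tends to $0$ with $\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Condition on a design with the properties in Lemma~\ref{lem:count}.

\emph{The competitor.} Let $\tau=\kappa^2\delta^2/2$ and
\[
L=\conv\big((1-\tau)B_d\cup\{X_i:\xi_i>0\}\big).
\]
We have $h_L(X_i)\le1$, with equality if $\xi_i>0$. Hence each term $\xi_i(h_L(X_i)-1)$ is nonnegative. If $X_i$ is isolated, then $\ip{X_i}{X_j}\le1-\tau$ for all $j\ne i$, and the term equals $\tau\max(-\xi_i,0)$. Since $\E\max(-\xi_i,0)>1/3$, the terms sum to at least $\tau n/6$ with high probability. Also, $\sum_i\xi_i(1-h_P(X_i))$ is centered, with standard deviation at most $\delta\sqrt n=o(\tau n)$. Thus $\sum_i\xi_i(h_L-h_P)(X_i)\ge\tau n/7$ with high probability.

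Let $u=h_{\hat K_n}-h_P$ and $u_i=u(X_i)$. Since $|h_L-h_P|\le\delta$ on $\Sd$, inequality \eqref{eq:proj} gives
\begin{equation}\label{eq:key}
\frac{\kappa^2}{14}\,n\delta^2\le\sum_{i=1}^n\big(\xi_iu_i+\delta|u_i|-u_i^2\big).
\end{equation}

\emph{The right-hand side.} Apply Lemma~\ref{lem:cap}(ii) to each $I_z$ with $r=\rho$ and $N=C_\eta\sqrt n$. Apply it also to $I_0$, with any center, $r=2$ and $N=\theta n$. Since $k>4$, a union bound shows that all these estimates hold together with high probability.

We may assume $\|u\|_1\le1$, since otherwise \eqref{eq:main} holds. By \eqref{eq:overlap}, the means $[h_{\hat K_n}]_{z,2}$ and $[h_P]_{z,2}$ are then at most $C$. Using $\delta|u_i|-u_i^2\le\delta^2$ and $n^{1-2/k}=n\delta^2$, we see that the group $I_0$ contributes at most
\[
C(\theta n)^{1-2/k}+\theta n\delta^2=(C\theta^{1-2/k}+\theta)\,n\delta^2 .
\]
If $I_z$ is nonempty, then $h_P=\ip v\cdot$ on $B(z,3\rho)$ for some $v$. On that ball, $u$ is therefore the support function of $\hat K_n-v$. By both parts of Lemma~\ref{lem:cap} with $N=C_\eta\sqrt n$, the group $I_z$ contributes at most
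\[
C(N^{1-2/k}+\delta N)\,[u]_{z,\rho}\le C_\eta\,\delta\sqrt n\,[u]_{z,\rho}.
\]
By \eqref{eq:overlap}, $\sum_z[u]_{z,\rho}\le C_\eta\sqrt n\,\|u\|_1$. Dividing \eqref{eq:key} by $n\delta^2$, we obtain
\[
\frac{\kappa^2}{14}\le C\theta^{1-2/k}+\theta+C_\eta\frac{\|u\|_1}{\delta}.
\]
Choose $\eta$ so that the first two terms on the right sum to at most $\kappa^2/28$. Then $\|u\|_1\ge c\delta$. None of the events used depends on the choice of minimizer, so \eqref{eq:main} follows.

Since $\|u\|_\PP^2\ge(\inf q)\|u\|_1^2$, we get \eqref{eq:risk} for large $n$. For each of the finitely many remaining $n$, the two-point bound for $\{0\}$ and $B_d$ shows that the minimax risk is positive, so it suffices to decrease the constant.
\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Part (i) is a standard property of convex functions \cite[Theorem 6.7]{EG}, and we include the argument. Let $A=[h_K]_{z,r}$. For $x\in B(z,2r)$, Jensen's inequality on $B(x,r)$ gives $h_K(x)\le3^dA$. For $x\in B(z,r)$, averaging
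\[
h_K(x)\ge2h_K(x+w)-h_K(x+2w)
\]
over $|w|\le r$ gives $h_K(x)\ge-3^{d+1}A$. If $y\in K$ attains $h_K(x)$ at such an $x$, then
\[
h_K(x)+r|y|=\max_{x'\in B(x,r)}\ip y{x'}\le3^dA .
\]
Hence $r|y|\le CA$. Since $y$ is a subgradient of $h_K$ at $x$, this proves (i). It also gives $|\ip yz|\le|h_K(x)|+r|y|\le CA$.

For (ii), let $T$ be the symmetric linear map that fixes $z$ and multiplies $z^\perp$ by $r$. The points $x_i'=T^{-1}x_i/2$ lie in $B_d$ and do not depend on $K$. If $y_i\in K$ attains $h_K(x_i)$, the bounds above give $|Ty_i|\le C_1A$. The case $A=0$ is trivial. Otherwise $K'=(C_1A)^{-1}\conv\{Ty_i\}_i$ belongs to $\cC(1)$, and
\[
h_K(x_i)=2C_1A\,h_{K'}(x_i')\qquad\text{for all }i .
\]
It remains to bound the two suprema $\sup_{K'\in\cC(1)}\pm\sum_i\xi_ih_{K'}(x_i')$. Let $m\le N$ be the number of points. Bronshtein's theorem and \eqref{eq:dudley}, with $p=k/2>2$ and $\eps=Cm^{-2/k}$, bound their means by $Cm^{1-2/k}\le CN^{1-2/k}$. By Gaussian concentration with $b=\sqrt N$, each exceeds its mean by $\sqrt2N^{1-2/k}$ with probability at most $\exp(-N^{1-4/k})$.
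\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $x\in\Sd$, and let $v$ be a nearest point of $V$. Then $|x-v|\le\ell$ and $h_P(x)=\ip vx=1-|x-v|^2/2$, which proves the first claim.

If $x\in E_r$, then $\ip{v'}{x'}>\ip v{x'}$ for some $v'\in V$ and $x'\in B(x,r)$. Therefore
\[
0\le\tfrac12\big(|x-v'|^2-|x-v|^2\big)=\ip{v-v'}{x}\le r|v-v'| .
\]
As $|v-v'|\le|x-v'|+|x-v|$, it follows that $|x-v'|\le|x-v|+2r$, and so $|v-v'|\le4\ell$. By separation, there are at most $C\ell^{-k}$ such pairs $(v,v')$. For a given pair, $x$ lies in $B(v,\ell)$ and within distance $r$ of the hyperplane $(v-v')^\perp$. This part of the sphere has measure at most $Cr\ell^{k-1}$. Summing over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
\emph{Case (R).} For any $M>0$, conditioning on $X_j$ for $j\neq1$ gives
\[
\Pr\big(q(X_1)\le M,\ |X_1-X_j|<\kappa\delta\big)\le CM\kappa^k/n .
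\]
So $X_1$ fails to be isolated with probability at most $\PP(q>M)+CM\kappa^k$. We make this less than $1/4$ by choosing $M$ and then $\kappa$. Adding or deleting a point changes the number of isolated points by at most $C$, because the other points whose status changes are $\kappa\delta$-separated and lie within $\kappa\delta$ of it. The bounded differences inequality now gives the first claim.

By Lemma~\ref{lem:poly}, $|I_0|$ is binomial with success probability at most $C\sqrt\eta+\PP(q>\eta^{-1/2})$. Take $\theta$ to be twice this number. Each $|I_z|$ is binomial with mean at most $C\eta^{-1/2}n\rho^k=C_\eta\sqrt n$. Chernoff's inequality and a union bound give the remaining claims.

\emph{Case (F).} All points are isolated. The open caps of radius $\kappa\delta/2$ around them are disjoint and have measure at least $c/n$. For large $n$ this radius is less than $\rho$. The caps indexed by $I_0$ then lie in $E_{5\rho}$, and those indexed by $I_z$ lie in $B(z,2\rho)$. Comparing measures gives $|I_0|\le C\eta n$ and $|I_z|\le Cn\rho^k\le C\sqrt n$.
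\end{proof}

\subsection{The empirical loss for fixed designs}\label{sec:empirical}

Assume (F), and suppose that every point of $\Sd$ lies within $C\delta$ of the design. Let $r=\delta^{1/(2d)}$ and $z\in\Sd$. For $K\in\cC$,
\[
h_{K-z}(x)=(h_K(x)-|x|)+(|x|-\ip zx),\qquad 0\le|x|-\ip zx\le|x-z|^2/2 .
\]
Thus \eqref{eq:overlap} gives $[h_{K-z}]_{z,r}\le Cr^{-k}\|h_K-1\|_1+Cr^2$. By Lemma~\ref{lem:cap}(i), the function $u=h_{\hat K_n-z}-h_{P-z}$ has Lipschitz constant at most $C\delta^{-1/2}(\delta+\|u\|_1)+Cr$ on $B(z,r)$. The Voronoi cells of the design have radius at most $C\delta$, which is less than $r$ for large $n$, and measure at most $C/n$. Integrating over them,
\[
\|u\|_1\le C\|u\|_{\PP_n}+C\sqrt\delta\,(\delta+\|u\|_1)+Cr\delta .
\]
For large $n$, \eqref{eq:main} therefore implies $\|u\|_{\PP_n}\ge c\,n^{-1/(d-1)}$.

\appendix
\section{An auxiliary example}\label{app}

This example concerns only the formulation of Theorem~\ref{thm:general} and is not used in any proof. Take $n$ distinct design points, and identify a function with its coefficients $(b_j)$ in an orthonormal basis of $L^2(\PP_n)$. Let $D=\lfloor n(\log n)^{-\gamma p}\rfloor$ and
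\[
\F=\{b:\ b_1\in\R,\ \ |b_j|\le j^{-1/2-1/p}\text{ for }2\le j\le D,\ \ b_j=0\text{ for }j>D\},
\]
with $f_0=f_{(n)}=0$.

For $n^{-1/p}(\log n)^\gamma\le\eps\le1/2$, put $J=\lfloor(2\eps)^{-p}\rfloor$. The set $\F(0,2\eps)$ contains the cube $\{\pm2\eps/\sqrt J\}^J$. Two vertices in the same ball of radius $\eps$ differ in at most $J/4$ coordinates, so Hoeffding's inequality gives $\log\cN(\eps,\F(0,2\eps))\ge J/8$. For $\eps>1/2$, the free coordinate gives entropy at least $\log2$. Thus \eqref{eq:rich} holds at all these scales. Moreover,
\[
\W(\F(0,t_n))\le n^{-1/2}\Big(t_n+\sum_{j\le D}j^{-1/2-1/p}\Big)\lesssim a_n=w_nt_n ,
\]
so \eqref{eq:width} holds with $c_*=1$.

The LSE truncates each coordinate separately, so its worst-case risk is at most
\[
\sum_{j\ge1}\min\big(n^{-1},4j^{-1-2/p}\big)\lesssim n^{-2/(p+2)} .
\]
This is polynomially smaller than $n^{-1/p}$. Hence $c_*$ must be small. For $\gamma>0$, the radius $t_n$ is also of smaller order than the upper limit $n^{-1/(2p)}(\log n)^{-\beta/p-3s/2}$ printed in \cite{KRG}. The example therefore satisfies the printed hypotheses, in their Gaussian-width form, and violates the printed conclusion.

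\end{document}
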